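# Optimal Data-Dependent Complexity of Ellipsoid Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The ellipsoid separation problem (ESP) asks for a hyperplane between two families of ellipsoids. Suppose there are $n$ normalized ellipsoids and the convex hulls of the two families are at distance $\delta$. Hough and Vavasis showed that FISTA finds a separator after $\mathcal O(\delta^{-2})$ products with the data matrix, and later reduced this to $\mathcal O(\delta^{-1})$, with constants that grow with $n$. We give a deterministic, parameter-free method that uses
$$\mathcal O\big(\min\{\delta^{-2},\ \delta^{-1}+(\ln n/\delta)^{2/3}\}\big)$$
products, with an absolute constant. This is optimal among deterministic methods for every $n$ when the dimension is unrestricted. The method also adapts to the shapes of the ellipsoids: when their semi-axes decay polynomially, the exponent of $1/\delta$ drops below one. For every $n$ and every prescribed profile of semi-axes, we determine the smallest distance that a given number of products can resolve. The bounds agree up to absolute constants, except in an intermediate range of $n$ where one logarithmic factor may remain. The shape-dependent lower bound also holds for randomized methods.

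## 1 Introduction

In robust binary classification, each observation is known only to lie in an ellipsoid, and the classifier must be correct wherever the observations lie [17]. For linear classifiers this is the ellipsoid separation problem. First-order methods access its data through matrix-vector products, and they may stop as soon as a separator appears. Hough and Vavasis [8] proposed bounding this stopping time by the geometry of the data. Their Theorem 2.4 states that FISTA finds a separator within $\mathcal O(\|\mathcal A\|\,\|x_0-\bar x\|/\delta^2)$ iterations. Here $\mathcal A$ is the data matrix, $\|x_0-\bar x\|$ is the initial distance to an optimizer, and $\delta$ is the distance between the two convex hulls.

This paper asks how many products the problem itself requires. The answer involves a second geometric quantity. Let $\Sigma_T$ be the maximum, over the ellipsoids, of the Euclidean norm of the vector of its $T$ longest semi-axis lengths. Our main result, Theorem 2.1, is that $2T$ products suffice as soon as
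$$\delta>\frac{36\,(1+\ln n+\Sigma_T)}{T^{3/2}}.$$
The number of ellipsoids and their shapes thus contribute additively. For arbitrary normalized ellipsoids $\Sigma_T\le\sqrt T$, so the leading term of the complexity is $\mathcal O(1/\delta)$, with no dependence on $n$. For shape matrices of bounded Frobenius norm the complexity is $\mathcal O((\ln n/\delta)^{2/3})$. A variant of the method also discards the $T/n$ longest axes of each ellipsoid from the bound, which gives exponents below $2/3$ when $n$ is small.

These results count products. Between products, our methods solve a convex program whose size does not depend on the dimension, but which costs more than a FISTA step. We make no claim about running time and report no experiments.

Jiang, Moursi and Vavasis [10] studied the ESP through the primal-dual hybrid gradient method. The best bound we know that was proved specifically for the ESP is the $\mathcal O(\delta^{-1})$ bound of Hough and Vavasis [9], obtained by averaging FISTA residuals. Its analysis scales with $\|\mathcal A\|\ge\sqrt{n/2}$. Nesterov's smoothing [14] gives $\mathcal O(\sqrt{\ln n}/\delta)$ for points [18] and extends routinely to ellipsoids; see [1, 22] for related games over symmetric cones. For points, Karmarkar, O'Carroll and Sidford [11, 12] reached $\tilde{\mathcal O}(\delta^{-2/3})$ products, and [11] also uses Schatten norms of the game matrix. The bound for points does not transfer to ellipsoids by discretization, since that requires exponentially many points in the dimension. Kornowski and Shamir [13] proved a deterministic $\tilde\Omega(\delta^{-2/3})$ lower bound for points. A preprint of Wu and Fang [21] extends this exponent to randomized methods by a reduction from linear systems. Related lower bounds for linear systems and bilinear problems appear in [2, 5, 15, 16].

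Section 2 contains the upper bounds. Section 2.1 sets up the problem, Section 2.2 describes the method, Sections 2.3 and 2.4 analyze it, and Section 2.5 gives the variant for small $n$. Section 3 defines the classes of instances, gives the lower bounds, and compares them with the upper bounds. Three proofs are deferred to the appendices.

The contributions are a potential function that controls both the weight of each ellipsoid and a point moving inside it, and lower bounds for arbitrary semi-axes. Several ingredients are borrowed. Minimizing entropy subject to all accumulated constraints comes from totally corrective boosting [20]. Second-moment corrections [3, 19] and square-root scaling [6] come from online learning. Spending extra products when a large singular value is detected follows the "smooth until proven guilty" principle of [11]. The lower bounds use Gaussian conditioning in the manner of [2] and the telescoping matrix of [13].

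## 2 Ellipsoid separation

### 2.1 Modeling the problem

We are given $n=j+l$ ellipsoids in $\mathbb R^d$, with $j,l\ge1$:
$$C_i=\{c_i+A_ip:\|p\|\le1\}\quad(i\le j),\qquad D_i=\{d_i+B_ip:\|p\|\le1\}\quad(i\le l).$$
Put $(a_i,S_i):=(c_i,A_i)$ for $i\le j$ and $(a_{j+i},S_{j+i}):=(-d_i,B_i)$ for $i\le l$. The singular values $s_1(S_i)\ge s_2(S_i)\ge\cdots$ are the semi-axis lengths, with $s_r=0$ for $r>d$. We write $L:=1+\ln n$ and scale the data so that
$$\|a_i\|\le1,\qquad\|S_i\|\le1,\qquad i=1,\dots,n.\tag{1}$$

For $x=(\lambda_i,p_i)_{i=1}^n\in(\mathbb R\times\mathbb R^d)^n$ define
$$Mx:=\sum_{i=1}^n(\lambda_ia_i+S_ip_i),\qquad X:=\Big\{x:\ \|p_i\|\le\lambda_i\ \forall i,\ \ \sum_{i\le j}\lambda_i=\sum_{i>j}\lambda_i=1\Big\}.$$
Then $K:=MX=\operatorname{conv}(\bigcup C_i)-\operatorname{conv}(\bigcup D_i)$. We assume that $\delta:=\operatorname{dist}(0,K)>0$. The perturbation $\delta_{\mathcal A}$ of [8], measured by the largest displacement of a center, equals $\delta/2$.

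A *product* is one evaluation of $Mx$ or $M^Tw$ at an arbitrary vector. The matrix $\mathcal A$ of [8] is $M$ with two known rows added, so a FISTA iteration costs two products. Arithmetic is exact.

For a subspace $V\subseteq\mathbb R^d$ with orthogonal projector $P_V$, let
$$X(V):=\{x\in X:P_VMx=0\}.$$
If $M^T$ has been applied to a spanning set of $V$, then $P_VM$ and $X(V)$ are known.

**Lemma 2.1.** *If $P_VM$ is known and $X(V)=\emptyset$, a strictly separating hyperplane can be computed with no further products.*

*Proof.* The known compact convex set $P_VK$ omits the origin. Its minimum-norm point $w\in V$ satisfies $w^Tz=w^TP_Vz\ge\|w\|^2>0$ for all $z\in K$. Therefore
$$\min_i\,(c_i^Tw-\|A_i^Tw\|)>\max_i\,(d_i^Tw+\|B_i^Tw\|).$$
Both sides can be read from $M^Tw=(P_VM)^Tw$. Any offset strictly between them gives a separator. ∎

### 2.2 A subspace method for ellipsoid separation

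The method enlarges $V$ until $X(V)$ is empty. For $x\in X$ write
$$\nu_i:=\lambda_i+\frac1n,\qquad q_i:=\frac{p_i}{\nu_i},\qquad b_i:=a_i+S_iq_i.$$
Then
$$\sum_i\nu_i=3,\qquad\|q_i\|\le1,\qquad Mx=\sum_i\nu_ib_i-\frac1n\sum_ia_i.\tag{2}$$
Given orthonormal vectors $u_0,\dots,u_{k-1}$, let $P_k$ be the projector onto their span, with $P_0=0$. Set $W_{k,i}:=\|P_kS_i\|_F$ and
$$\Phi_k(x):=\sum_{i=1}^n\nu_i\Big[\ln\nu_i+\|P_kb_i\|^2+W_{k,i}\big(2+\|q_i\|^2\big)\Big].\tag{3}$$
The function $(\nu,z)\mapsto\|z\|^2/\nu$ is convex for $\nu>0$, and $\nu_i$, $\nu_iq_i$, $\nu_ib_i$ are affine in $x$. Hence $\Phi_k$ is convex and differentiable on a neighborhood of $X$. It depends on the data only through $P_kM$.

**Method 1.** Set $V_0=\{0\}$. For $k=0,1,\dots$:

1. If $X(V_k)=\emptyset$, return the separator of Lemma 2.1.
2. Let $x_k$ minimize $\Phi_k$ over $X(V_k)$.
3. Compute $Mx_k=\gamma_ku_k$, where $\|u_k\|=1$ and $\gamma_k>0$.
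4. Compute $M^Tu_k$ and set $V_{k+1}=V_k+\operatorname{span}(u_k)$.

Each complete iteration uses two products. Projecting $p_i$ onto $S_i^TV_k$ preserves feasibility and does not increase $\Phi_k$. Steps 1 and 2 are therefore convex programs in at most $n(k+1)$ variables.

### 2.3 From the potential to the distance: bounding the residuals

We allow larger subspaces than Method 1 produces, for use in Section 2.5. A *run of length $T$* consists of subspaces $V_0\subseteq\dots\subseteq V_T$ and minimizers $x_k$ of $\Phi_k$ over $X(V_k)\neq\emptyset$, for $0\le k\le T$, such that
$$Mx_k=\gamma_ku_k,\qquad\gamma_k>0,\qquad\|u_k\|=1,\qquad u_k\in V_{k+1}\qquad(k<T).$$
Since $u_k\perp V_k$, the $u_k$ are orthonormal. In this subsection we replace (1) by the weaker assumption
$$\|P_Ta_i\|\le1,\qquad\|P_TS_i\|\le1,\qquad i=1,\dots,n.\tag{4}$$

**Lemma 2.2.** *Every run of length $T$ satisfies $\delta\,T^{3/2}\le\sum_{k<T}\gamma_k$.*

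*Proof.* The convex combination of the points $\gamma_ku_k\in K$ with weights proportional to $\gamma_k^{-2}$ has norm $(\sum_k\gamma_k^{-2})^{-1/2}$. This norm is at least $\delta$. Jensen's inequality gives $\sum_k\gamma_k^{-2}\ge T^3/(\sum_k\gamma_k)^2$. ∎

The next lemma is the central step. It shows that the increase of the potential bounds each residual norm $\gamma_k$.

**Lemma 2.3.** *In a run satisfying (4), $\gamma_k\le4\big(\Phi_{k+1}(x_{k+1})-\Phi_k(x_k)\big)$ for all $k<T$.*

*Proof.* Fix $k$. For a block $i$ we suppress the index, and use unprimed symbols for step $k$ and primed symbols for step $k+1$. Let
$$\beta:=u_k^Tb,\qquad\beta':=u_k^Tb',\qquad t:=\|q'-q\|,\qquad\omega:=\sqrt\nu-\sqrt{\nu'}.$$
By (4), $|\beta|,|\beta'|\le2$. Since $u_k^TMx_{k+1}=0$, equation (2) gives
$$\gamma_k=u_k^TM(x_k-x_{k+1})=\sum_i(\nu\beta-\nu'\beta').\tag{5}$$

We first bound the increase of the potential from below. Because $x_{k+1}\in X(V_k)$, optimality of $x_k$ gives $\nabla\Phi_k(x_k)^T(x_{k+1}-x_k)\ge0$. So $\Phi_k(x_{k+1})-\Phi_k(x_k)$ is at least the Bregman divergence of $\Phi_k$ between these points. The three terms of (3) contribute as follows.

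- The term $\nu\ln\nu$ contributes $\nu'\ln(\nu'/\nu)-\nu'+\nu$. This is at least $\omega^2$, because $\ln y\ge2(1-y^{-1/2})$.
- The convex term $\nu\|P_kb\|^2$ contributes a nonnegative amount.
- The term $W(2\nu+\|p\|^2/\nu)$ contributes exactly $W\nu't^2$, since $\|p\|^2/\nu$ has gradient $(-\|q\|^2,2q)$.

Also, $P_{k+1}=P_k+u_ku_k^T$ gives
$$\Phi_{k+1}(x_{k+1})-\Phi_k(x_{k+1})=\sum_i\nu'\big[\beta'^2+(W'-W)(2+\|q'\|^2)\big].$$
Adding these,
$$\Phi_{k+1}(x_{k+1})-\Phi_k(x_k)\ge\sum_i\Big(\omega^2+\nu'\beta'^2+\nu'\big[Wt^2+(W'-W)(2+\|q'\|^2)\big]\Big).\tag{6}$$

The bracket in (6) controls the motion inside the ellipsoid. We have $\|S_i^Tu_k\|^2=W'^2-W^2$ and $t^2\le2+2\|q'\|^2$. By the Cauchy–Schwarz and arithmetic-geometric mean inequalities,
$$\begin{aligned}|\beta-\beta'|&\le t\sqrt{(W'+W)(W'-W)}\le\tfrac12t^2(W'+W)+\tfrac12(W'-W)\\&=Wt^2+\tfrac12(t^2+1)(W'-W)\le Wt^2+(W'-W)(2+\|q'\|^2).\end{aligned}\tag{7}$$

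The other two terms control the change of weight. We use $\nu=\omega^2+2\omega\sqrt{\nu'}+\nu'$ and $\beta^2\le\beta'^2+4|\beta-\beta'|$ to obtain
$$\begin{aligned}\nu\beta-\nu'\beta'&=\omega^2\beta+2\omega\sqrt{\nu'}\,\beta+\nu'(\beta-\beta')\\&\le2\omega^2+\big(2\omega^2+\tfrac12\nu'\beta^2\big)+\nu'|\beta-\beta'|\\&\le4\omega^2+\tfrac12\nu'\beta'^2+3\nu'|\beta-\beta'|.\end{aligned}$$
By (7), the last line is at most four times the $i$th summand of (6). Summing over $i$ and using (5) proves the lemma. ∎

**Proposition 2.1.** *Every run of length $T$ satisfying (4) has*
$$\delta\,T^{3/2}\le36\Big(L+\max_i\|P_TS_i\|_F\Big).$$

*Proof.* Let $W:=\max_i\|P_TS_i\|_F$. Jensen's inequality gives $\Phi_0(x_0)=\sum_i\nu_i\ln\nu_i\ge3\ln(3/n)$. On $X$ we have $\nu_i\le3/2$, $\|P_Tb_i\|\le2$ and $\|q_i\|\le1$, so $\Phi_T(x_T)\le3\ln(3/2)+12+9W$. Summing Lemma 2.3 over $k$ and using $n\ge2$,
$$\sum_{k<T}\gamma_k\le12\ln(n/2)+48+36W\le36(L+W).$$
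Now apply Lemma 2.2. ∎

### 2.4 Obtaining a data-dependent bound on the number of products

Define
$$\Sigma_T:=\max_i\Big(\sum_{r=1}^Ts_r(S_i)^2\Big)^{1/2}.$$

**Theorem 2.1.** *Assume (1). Method 1 returns a separating hyperplane after at most $2T$ products, for every integer $T\ge1$ such that*
$$\delta>\min\Big\{\frac4{\sqrt T},\ \frac{36(L+\Sigma_T)}{T^{3/2}}\Big\}.$$

*Proof.* Otherwise $X(V_T)\ne\emptyset$, so the method generates a run of length $T$, and (1) implies (4). Every point of $K$ has norm at most $4$, so Lemma 2.2 gives $\delta\le4/\sqrt T$. The matrix $P_TS_i$ has rank at most $T$ and $s_r(P_TS_i)\le s_r(S_i)$, so $\|P_TS_i\|_F\le\Sigma_T$. Proposition 2.1 then gives $\delta\le36(L+\Sigma_T)/T^{3/2}$. Together these contradict the hypothesis. ∎

**Corollary 2.1.** *Under (1), the number of complete iterations of Method 1 is at most*
$$1+\min\Big\{\frac{16}{\delta^2},\ \max\Big\{\frac{72}\delta,\Big(\frac{72L}\delta\Big)^{2/3}\Big\}\Big\}.$$
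*If also $\|S_i\|_F\le F$ for all $i$, it is at most $1+(36(L+F)/\delta)^{2/3}$.*

*Proof.* Use $\Sigma_T\le\sqrt T$ and $\Sigma_T\le F$, respectively. ∎

### 2.5 Removing the longest axes

When $T$ is much larger than $n$, we can afford several products for each individual ellipsoid. Fix a threshold $\tau>0$. Let $N_\tau$ be the number of pairs $(i,r)$ with $s_r(S_i)>\tau$, and put
$$\Sigma_{T,\tau}:=\max_i\Big(\sum_{r=1}^T\min\{s_r(S_i),\tau\}^2\Big)^{1/2}.$$
To *adjoin* a vector of the form $Mx$ is to compute it, apply $M^T$ to it, and add it to $V$. This costs two products. The vectors $a_i$, and $S_iz$ for known $z$, have this form.

**Method 2.** Form the potential (3) from the scaled data $(a_i,S_i)/(\sqrt2\,\tau)$. Starting from $V=\{0\}$ and $k=0$, adjoin $a_1,\dots,a_n$. Then repeat:

1. If $X(V)=\emptyset$, return the separator of Lemma 2.1.
2. Let $x$ minimize $\Phi_k$ over $X(V)$. Adjoin $Mx$ and put $u=Mx/\|Mx\|$.
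3. If $\|S_i^Tu\|>\tau$ for some $i$, *reject* $u$: choose one such $i$, adjoin $S_iS_i^Tu$, and leave $k$ unchanged.
4. Otherwise *accept* $u$: set $x_k=x$ and $u_k=u$, and increase $k$ by one. Let $E_{k,i}$ be the span of the eigenvectors of $S_i^TP_kS_i$ with eigenvalue above $\tau^2$. For each $i$, adjoin $S_iz$ for every $z$ in a basis of $E_{k,i}\cap E_{k-1,i}^\perp$, where $E_{0,i}=\{0\}$.

**Lemma 2.4.** *Method 2 makes at most $N_\tau$ rejections and adjoins at most $N_\tau$ vectors in step 4. At all times $P_ka_i=0$ and $\|P_kS_i\|\le\sqrt2\,\tau$.*

The proof is in Appendix A.

**Theorem 2.2.** *Method 2 returns a separating hyperplane after at most $2(n+T+3N_\tau)$ products, for every integer $T\ge1$ such that*
$$\delta>\frac{51(\tau L+\Sigma_{T,\tau})}{T^{3/2}}.$$

*Proof.* A rejection adjoins two vectors in all. By Lemma 2.4, at most $n+T+3N_\tau$ vectors are therefore adjoined up to the end of the $T$th acceptance.

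Suppose that $X(V)\neq\emptyset$ at that moment, and call this subspace $V_T$. For $k<T$, let $V_k$ be the subspace for which $x_k$ was computed. These subspaces give a run of length $T$ for the scaled data, and (4) holds by Lemma 2.4. Moreover,
$$s_r(P_TS_i)\le\min\{s_r(S_i),\sqrt2\,\tau\},$$
so $\|P_TS_i\|_F\le\sqrt2\,\Sigma_{T,\tau}$. Proposition 2.1, scaled back, gives $\delta T^{3/2}\le36\sqrt2\,(\tau L+\Sigma_{T,\tau})$. Since $36\sqrt2<51$, this is a contradiction. ∎

## 3 Lower bounds

### 3.1 Assumptions on the data and the methods

Fix $n\ge2$ and a *profile* $1=\sigma_1\ge\sigma_2\ge\dots>0$. An instance is *admissible* if it has $n$ ellipsoids, satisfies (1), has nonsingular shape matrices, and has $s_r(S_i)\le\sigma_r$ for all $i,r$. The dimension is unrestricted. The profile $\sigma_r\equiv1$ gives the setting of [8].

A method knows $j,l,d$ and the profile. It learns the data only through adaptively chosen products, and its other computations are unrestricted.

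Let $\delta_{\rm det}(t)$ be the infimum of all $\delta_0$ such that some deterministic method using at most $t$ products separates every admissible instance with $\delta\ge\delta_0$. Define $\delta_{\rm rand}(t)\le\delta_{\rm det}(t)$ likewise for randomized methods that succeed with probability at least $1/10$ on each such instance.

For an integer $T\ge8$ set
$$m:=\lceil T/n\rceil,\qquad\Psi:=\Big(\sum_{r=1}^T\sigma_{\max\{r,m\}}^2\Big)^{1/2},\qquad U:=\min\Big\{\frac4{\sqrt T},\ \frac{51(\sigma_mL+\Psi)}{T^{3/2}}\Big\}.$$
Section 2 shows that
$$\delta_{\rm det}(10T)\le U.\tag{8}$$
Indeed, Theorem 2.1 gives the first term of $U$, and also the second when $n>T$. When $n\le T$, apply Theorem 2.2 with $\tau=\sigma_m$, for which $N_\tau\le n(m-1)<T$ and $\Sigma_{T,\tau}\le\Psi$.

### 3.2 The effect of the semi-axes

We embed a random linear system in the ESP.

**Lemma 3.1.** *Let $G\in\mathbb R^{N\times N}$ and $h\in\mathbb R^N$ have independent standard normal entries. Suppose a randomized algorithm is given $h$, makes at most $N/2-1$ products with $G$ or $G^T$, and outputs $w$. Then $\Pr(\|Gw-h\|\le\epsilon)\le7\epsilon$ for every $\epsilon>0$.*

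The proof is in Appendix B.1.

**Theorem 3.1.** *For every profile, every $n\ge2$ and every $T\ge8$,*
$$\delta_{\rm rand}(T/8)\ge\frac{\Psi}{13000\,T^{3/2}}.$$

*Proof.* Let $N:=\lfloor T/2\rfloor\ge4$ and $J:=\lceil N/m\rceil$. Then $J\le\lceil n/2\rceil\le n-1$ and $Jm\le N+m-1\le T$.

*Spreading the axes.* Partition $\{1,\dots,N\}$ into $J$ groups of size at most $m$. For $i=1,\dots,J$, let $\Lambda_i$ be the diagonal matrix whose entries on group $g$ equal $\sigma_{sm}$, where $s\in\{1,\dots,J\}$ and $s\equiv g+i\pmod J$. At most $(s-1)m$ entries of $\Lambda_i$ exceed $\sigma_{sm}$. Taking $s=\lceil r/m\rceil$ shows that $s_r(\Lambda_i)\le\sigma_r$.

Since the profile is nonincreasing,
$$\frac{\Psi^2}T\le\frac1{Jm}\sum_{r=1}^{Jm}\sigma^2_{\max\{r,m\}}\le\frac2J\sum_{s=1}^J\sigma_{sm}^2.$$
Also $\sum_i\Lambda_i^2=(\sum_s\sigma_{sm}^2)I$. With $\rho:=\Psi/\sqrt{2T}\le1$, it follows that
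$$\max_i\|\Lambda_iy\|\ge\rho\|y\|\qquad\text{for all }y\in\mathbb R^N.\tag{9}$$

*The instance.* Take $G,h$ as in Lemma 3.1. Let $d:=N+1$ and $H:=[-h,\ G]$, and let $e_0$ be the first coordinate vector of $\mathbb R^d$. Put
$$\kappa:=\frac\rho{800\sqrt N},\qquad\eta:=\min\Big\{\frac{\sigma_d}2,\ \frac\kappa{40\sqrt d}\Big\}.$$
The first family consists of the ellipsoids with
$$c_i=\kappa e_0,\qquad A_i=\Big[\eta e_0,\ \frac{H^T\Lambda_i}{8\sqrt N}\Big],\qquad i=1,\dots,J,$$
with repetitions to reach $n-1$ members. The second family is the ball of radius $\eta$ at the origin. Each $A_i$ is block triangular and almost surely nonsingular. Given $h$, each product with $M$ or $M^T$ costs one product with $G^T$ or $G$.

*Admissibility and distance.* We use the Gaussian bound $\Pr(\|H\|>\sqrt N+\sqrt{N+1}+s)\le e^{-s^2/2}$ [4, Theorem II.13]. With $s=3$, it shows that $\|H\|\le4\sqrt N$ except with probability below $0.02$.

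Let $w^*$ be a unit null vector of $H$ with $w_0^*\ge0$. Up to sign it is uniform on the sphere. A coordinate of a uniform unit vector in dimension $d\ge3$ has density at most $\sqrt{d/(2\pi)}$. So $w_0^*\ge1/(10\sqrt d)$ except with probability below $0.08$.

With probability at least $0.9$ both events hold. Then $s_r(A_i)\le\sigma_r/2+\eta\le\sigma_r$ for $r\le d$, so the instance is admissible. Projecting on $w^*$ and using $\sqrt{Nd}\le9T/16$ gives
$$\delta\ge\kappa w_0^*-2\eta\ge\frac\kappa{20\sqrt d}=\frac\rho{16000\sqrt{Nd}}\ge\frac\Psi{13000\,T^{3/2}}.$$

*A separator solves the linear system.* Let $w=(w_0,w')$ be the normal of a separator, oriented toward the first family. The second family contains the origin, so (9) gives
$$\kappa w_0>\max_i\|A_i^Tw\|\ge\frac{\rho\,\|Gw'-w_0h\|}{8\sqrt N}.$$
Thus $\|G(w'/w_0)-h\|<1/100$.

Since $\lfloor T/8\rfloor\le N/2-1$, Lemma 3.1 shows that a method limited to $T/8$ products finds a separator with probability at most $0.07$. If it succeeded with probability at least $1/10$ on every admissible instance with the above distance, this probability would be at least $0.09$. ∎

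### 3.3 The effect of the number of ellipsoids

**Theorem 3.2.** *For every profile and every $n\ge8T^3$,*
$$\delta_{\rm det}(T)\ge\frac1{20}\min\Big\{\frac1{\sqrt T},\ \frac{\ln n}{T^{3/2}}\Big\}.$$

The proof is in Appendix B.2.

### 3.4 Matching the upper bounds

**Corollary 3.1.** *There is an absolute constant $c>0$ such that the following complements to (8) hold for every profile.*

1. *If $\sigma_mL\le\Psi$, and in particular if $T\ge nL^2$, then $\delta_{\rm rand}(T/8)\ge cU$.*
2. *If $n\ge8T^3$, then $\delta_{\rm det}(T/8)\ge cU$.*
3. *In all cases, $\delta_{\rm det}(T/8)\ge cU/\ln T$.*

*Proof.* Note that $\Psi\ge\sqrt m\,\sigma_m$. Part 1 follows from Theorem 3.1. Part 2 follows by taking the larger of the bounds in Theorems 3.1 and 3.2. For part 3 we may assume $n<8T^3$. Then $\sigma_mL=\mathcal O(\Psi\ln T)$, and Theorem 3.1 applies. ∎

In the setting of [8] no logarithmic gap remains.

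**Corollary 3.2.** *Let $n\ge2$, and let $\delta$ be smaller than a suitable absolute constant. The worst-case number of products that a deterministic method needs to separate $n$ ellipsoids satisfying (1), with hulls at distance at least $\delta$, is*
$$\Theta\Big(\min\Big\{\frac1{\delta^2},\ \frac1\delta+\Big(\frac{\ln n}\delta\Big)^{2/3}\Big\}\Big).$$
*If $\ln n\le\delta^{-1/2}$, this is $\Theta(1/\delta)$, and randomized methods need the same order.*

*Proof.* Corollary 2.1 gives the upper bound. Let $T$ be the integer part of a small absolute multiple of the displayed minimum. If $\ln n\le\delta^{-1/2}$, the minimum is at most $2/\delta$, and Theorem 3.1 applies with $\Psi=\sqrt T$. Otherwise $n>\exp(\delta^{-1/2})\ge8\delta^{-6}\ge8T^3$, and the minimum is at most $\min\{\delta^{-2},2(\ln n/\delta)^{2/3}\}$. Theorem 3.2 then applies. ∎

As an example, take $\sigma_r=r^{-\alpha}$. Up to factors depending only on $\alpha$ and logarithmically on $n$, (8) and Theorem 3.1 give the following orders for both deterministic and randomized methods.

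| Decay | $\Psi$ | Number of products |
|---|---|---|
| $0\le\alpha<1/2$ | $T^{1/2-\alpha}$ | $\delta^{-1/(1+\alpha)}$ |
| $\alpha>1/2$ | $m^{1/2-\alpha}$ | $\min\{\delta^{-2/3},\ (n^{\alpha-1/2}/\delta)^{1/(1+\alpha)}\}$ |

## 4 Conclusion

The number of products needed to separate ellipsoids is governed by the distance between the classes, the number of ellipsoids, and the decay of their semi-axes. With no assumption on the shapes, we determined the deterministic complexity up to an absolute constant. With polynomially decaying semi-axes, we obtained exponents below the $\delta^{-1}$ rate of accelerated methods and showed that randomization cannot improve them.

Two matters are left unresolved here. The first is the logarithmic term when $\sigma_mL>\Psi$, which we proved necessary only for deterministic methods and $n\ge8T^3$. The second is arithmetic cost. It would be useful to replace the exact minimization of (3) by inexpensive updates, in the spirit of the fast algorithms for points in [7].

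## A Details of Section 2

*Proof of Lemma 2.4.* Each vector $u$ in step 2 is orthogonal to everything adjoined before that step. In particular $P_ka_i=0$. Fix $i$, and let $N_i$ be the number of singular values of $S_i$ above $\tau$.

Let $v_1,\dots,v_t$ be the rejected vectors for which $i$ was chosen, in order. They are orthonormal. For $s>r$ we have $v_s\perp S_iS_i^Tv_r$, so the vectors $S_i^Tv_r$ are mutually orthogonal. Each has norm above $\tau$. Hence $\|S_i^Ty\|>\tau\|y\|$ for all nonzero $y$ in a $t$-dimensional subspace, and $t\le N_i$.

Now let $R_k:=S_i^TP_kS_i$. We show by induction that after each acceptance
$$E_{k-1,i}\subseteq E_{k,i},\qquad S_iE_{k,i}\subseteq V,\qquad\|R_k\|\le2\tau^2.$$
The last two statements are trivial for $k=0$. When $u_k$ is accepted, $z:=S_i^Tu_k$ has norm at most $\tau$. It is orthogonal to $E_{k,i}$, because $u_k\perp S_iE_{k,i}$.

Thus $R_{k+1}=R_k+zz^T$ agrees with $R_k$ on $E_{k,i}$. On the invariant complement $E_{k,i}^\perp$ it has norm at most $\tau^2+\|z\|^2\le2\tau^2$. This proves the first and third statements, and step 4 ensures the second.

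The number of vectors adjoined for $i$ in step 4 is therefore $\dim E_{k,i}$. This is at most $N_i$, since $R_k\preceq S_i^TS_i$. Summing both counts over $i$ proves the lemma. ∎

## B Details of Section 3

### B.1 Gaussian linear systems

*Proof of Lemma 3.1.* Let the algorithm also compute $Gw$, so that it makes at most $N/2$ products. Let $\mathcal F$ be the $\sigma$-field generated by $h$, the random seed, and all answers. Let $V$ and $Y$ be the spans of the vectors multiplied by $G$ and $G^T$, respectively.

Conditionally on $\mathcal F$, the block $P_{Y^\perp}GP_{V^\perp}$ is a standard Gaussian map from $V^\perp$ to $Y^\perp$, and the rest of $G$ is known. This follows by induction on the products. In orthonormal bases determined by the past, a new product reveals at most one column or row of the current block, and the other entries are independent of it.

The subspace $Z:=(V+G^TY)^\perp$ is $\mathcal F$-measurable and has dimension at least $N/2$. Let $v$ be a uniform unit vector independent of everything else, and put $y:=G^{-T}v$. Write $F(s):=\Pr(|\xi|\le s)$ for a standard normal $\xi$, and fix $R>0$. We estimate the probability of one event in two ways.

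*Unconditional law.* We have $y\perp G(v^\perp)$ and $y^TGv=1$. So $1/\|y\|$ is the distance from $Gv$ to the independent hyperplane $G(v^\perp)$, and has the law of $|\xi|$. Since $h$ is independent of $y$,
$$\Pr\big(\|y\|\ge R,\ |h^Ty|\le2\epsilon\|y\|\big)=F(1/R)\,F(2\epsilon).\tag{10}$$

*Conditional law.* Let $\theta:=\|P_Zv\|$ and $f:=P_Zv/\theta$. Condition on $\mathcal F$, on $v$, and on the restriction of $G$ to $f^\perp$. Because $f\perp V$ and $f\perp G^TY$, the vector $\zeta:=Gf$ is then standard Gaussian in $Y^\perp$.

The equations $y^TGz=v^Tz$ for $z\perp f$ confine $y$ to a known line, and the remaining equation is $y^T\zeta=\theta$. The direction of this line is not in $Y$. Otherwise it would be orthogonal to the whole range of $G$, which is almost surely nonsingular. Hence
$$P_{Y^\perp}y=y_0+sy_1$$
for known orthogonal vectors $y_0,y_1\in Y^\perp$ with $\|y_1\|=1$, where the scalar $s$ satisfies
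$$s\,\zeta^Ty_1=\theta-\zeta^Ty_0.$$

The variable $\zeta^Ty_1$ is standard normal and independent of $\zeta^Ty_0$. If $\zeta^Ty_0\le0$ and $|\zeta^Ty_1|\le\theta/R$, then $\|y\|\ge|s|\ge R$. This has conditional probability at least $\frac12F(\theta/R)\ge\frac\theta2F(1/R)$, by concavity of $F$. Since $\mathbb E[\theta\mid\mathcal F]\ge\mathbb E[\theta^2\mid\mathcal F]=\dim Z/N\ge\frac12$,
$$\Pr(\|y\|\ge R\mid\mathcal F)\ge\tfrac14F(1/R).\tag{11}$$

*Comparison.* The event $\mathcal S_R:=\{\|Gw-h\|\le\epsilon,\ \|w\|\le\epsilon R\}$ belongs to $\mathcal F$. If it holds and $\|y\|\ge R$, then
$$|h^Ty|\le|v^Tw|+\epsilon\|y\|\le2\epsilon\|y\|.$$
By (10) and (11), $\Pr(\mathcal S_R)\le4F(2\epsilon)\le8\sqrt{2/\pi}\,\epsilon\le7\epsilon$. Letting $R\to\infty$ proves the lemma. ∎

### B.2 Many small ellipsoids

*Proof of Theorem 3.2.* Let $\theta:=\min\{1,\ln n/(4T)\}$ and $d:=2T+2$. All ellipsoids are balls of a known radius $\eta\in(0,\sigma_d]$, chosen so small that
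$$\frac\theta{3\sqrt{T+1}}-2\eta\ge\frac\theta{5\sqrt T}.$$
The second family is one ball at the origin. The only unknown is the matrix $Q\in\mathbb R^{d\times(n-1)}$ of centers of the first family. We allow the method to obtain both $Q\lambda^k$ and $Q^Tw^k$ in each round $k=1,\dots,T$. Let $w^{T+1}$ be the normal it outputs.

*Construction.* Set $I_0:=\{1,\dots,n-1\}$ and $\psi_0:=\theta\mathbf 1$. In round $k$, choose a unit vector $f_{k-1}$ orthogonal to $f_0,\dots,f_{k-2}$ and $w^1,\dots,w^k$. Choose a vertex $\psi_k$ of the polytope
$$\{\psi\in[-1,\theta]^{n-1}:\ \psi_i=0\ (i\notin I_{k-1}),\ \ \mathbf 1^T\psi=0,\ \ \psi^T\lambda^r=0\ (r\le k)\},$$
which contains $0$. Put $I_k:=\{i:\psi_{k,i}=\theta\}$, and answer the queries using
$$Q_k:=\frac13\sum_{r=0}^{k-1}f_r(\psi_r-\psi_{r+1})^T.$$
At the end, choose a unit vector $f_T$ orthogonal to $f_0,\dots,f_{T-1}$ and $w^1,\dots,w^{T+1}$. Set $\psi_{T+1}:=0$ and $Q:=Q_{T+1}$. For $r\ge k$ we have $\psi_r^T\lambda^k=0$ and $f_r^Tw^k=0$, so every answer agrees with $Q$.

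*The set $I_T$ is nonempty.* As $\psi_k$ is a vertex, at most $k+1$ of its coordinates in $I_{k-1}$ lie strictly between $-1$ and $\theta$. Let $t\le|I_k|+k+1$ be the number of its coordinates in $I_{k-1}$ that differ from $-1$. Then $0=\mathbf 1^T\psi_k\le\theta t-(|I_{k-1}|-t)$, which gives
$$|I_k|\ge\frac{|I_{k-1}|}{1+\theta}-(k+1).$$
Iterating and using $n\ge8T^3$,
$$|I_T|\ge(n-1)e^{-\theta T}-2T^2\ge\tfrac78n^{3/4}-2T^2>0.$$

*Admissibility and distance.* For each $i$, the sequence $\psi_{0,i},\dots,\psi_{T+1,i}$ consists of a string of $\theta$'s, then one value in $[-1,\theta)$, and then only zeros. So each column of $Q$ has norm at most $\sqrt5/3<1$. By telescoping, the unit vector $(T+1)^{-1/2}\sum_rf_r$ has inner product $\theta/(3\sqrt{T+1})$ with every column. Hence
$$\delta\ge\frac\theta{5\sqrt T}\ge\frac1{20}\min\Big\{\frac1{\sqrt T},\frac{\ln n}{T^{3/2}}\Big\}.$$

*Failure of the method.* For $i\in I_T$, the center $c_i=\frac\theta3f_T$ is orthogonal to $w^{T+1}$. No hyperplane with normal $w^{T+1}$ strictly separates $c_i$ from the origin. ∎
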